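# Adaptive Test for Monotonicity: Exact Separation Rates under Unknown Dependence

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine, logarithmic factors included, the rate at which monotonicity of a regression function can be tested adaptively in the empirical $L^2$ distance, for Hölder exponents $\alpha\in(0,1]$. The errors may be non Gaussian and serially dependent, with unknown variance and unknown correlations of order at most $h^{-\beta}$ at lag $h$. The rate has up to three regimes, and for $\alpha<1$ it is polynomially smaller than $n^{-\alpha/(2\alpha+1)}$. Above a critical regularity, equal to $1/2$ for independent errors, it is exactly $n^{-1/3}(\log n)^{-5/3}$ and depends on neither $\alpha$ nor $\beta$. We give matching lower bounds and a Bayes rule with the same rate.

**Keywords:** Nonparametric regression, Nonparametric hypothesis testing, Shape constraints, Dependent errors, Minimax separation rate.

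## 1 Introduction

Monotonicity is a common shape restriction in regression, and it is natural to test it before imposing it. The data are often time series. The temperature anomalies studied by Salomond (2013) are an example, and he points out that their independence is doubtful. We therefore consider the model

$$Y_i=f(i/n)+\sigma\epsilon_i,\qquad i=1,\dots,n, \tag{1}$$

where $\sigma$ and the joint law of the $\epsilon_i$ are unknown. With $\mathcal F$ the set of all non increasing functions, the hypotheses are

$$H_0:f\in\mathcal F\quad\text{versus}\quad H_1:d_n(f,\mathcal F)\ge\rho, \tag{2}$$

where $d_n(f,g)^2=n^{-1}\sum_i(f(i/n)-g(i/n))^2$. We look for the smallest $\rho$ that allows both errors to vanish when the alternative belongs to

$$\mathcal H(\alpha,L)=\{f:\ |f(x)-f(y)|\le L|x-y|^\alpha\text{ on }[0,1]\},\qquad 0<\alpha\le1 .$$

### 1.1 Known separation rates

For independent Gaussian errors, Theorem 1 of Salomond (2013) gives an adaptive Bayes test with separation rate $(n/\log n)^{-\alpha/(2\alpha+1)}$. Chakraborty and Ghosal (2021) obtain this rate with another discrepancy. It is optimal for the supremum distance (Dümbgen and Spokoiny, 2001; Baraud et al., 2005), which is the one used in Salomond (2018).

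For $d_n$, Baraud et al. (2003) obtain the same exponent $\alpha/(2\alpha+1)$. Juditsky and Nemirovski (2002) show that, for smooth signals in white noise, testing in $L^r$ is as hard as estimation up to a logarithmic factor. Rough alternatives behave differently. Gayraud and Pouet (2005) combine signal detection with a covering of the null, and Blanchard et al. (2018) note that this yields the sum of the detection rate and the estimation rate under the null. For bounded monotone functions and independent Gaussian errors, this points to $n^{-2\alpha/(4\alpha+1)}+n^{-1/3}$.

Under dependence, Khismatullina and Vogt (2020) test for local increases and decreases of a trend. Marteau and Sapatinas (2016) show that unrestricted dependence slows signal detection to the estimation rate. We know of no published exact rate for (2), even for independent errors.

### 1.2 The exact rate

Suppose that the correlations are $O(h^{-\beta})$ with $1<\beta\le\infty$. The value $\beta=\infty$ stands for uncorrelated errors, and exponents are then read as limits. We construct one test, free of $\alpha$, $L$ and $\sigma$, with separation rate

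$$\rho_n(\alpha)=n^{-\frac{\alpha\beta}{2\alpha+\beta}}+\Big(\frac{\sqrt{\log\log n}}{n}\Big)^{\frac{2\alpha}{4\alpha+1}}+\frac{n^{-1/3}}{(\log n)^{5/3}}, \tag{3}$$

and we show that each term is necessary. The leading term is as follows.

| | first term | second term | third term |
|---|---|---|---|
| $1<\beta<2$ | $\alpha\le\frac{\beta}{3\beta-2}$ | never | $\alpha>\frac{\beta}{3\beta-2}$ |
| $2\le\beta\le\infty$ | $\alpha<\frac{\beta}{4\beta-4}$ | $\frac{\beta}{4\beta-4}\le\alpha\le\frac12$ | $\alpha>\frac12$ |

For every $\beta$ our model contains that of Salomond (2013). The rate (3) improves on his by a power of $n$ if $\alpha<1$, and by $(\log n)^2$ if $\alpha=1$.

The main difficulty is to reach the third term with no loss when $\alpha<1$. Violations of that size may then sit at many scales and next to steep drops. We handle them with an iteration of the logistic map over nested windows.

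Section 2 describes the test and states the results, and Section 3 discusses their limits. The proofs are in the appendices.

## 2 Construction of the test

### 2.1 The testing procedure

We first define a test $\phi_n$ suited to $\sigma\le1$, and then remove this restriction. The constants $A_1,A_2\ge1$ and $\eta\in(0,1)$ depend only on the parameters $(\beta,B)$ of Section 2.2 and are fixed in the proofs.

Put $\ell=\log n$ and $t=A_1\ell$. Let $m_0$, $H_0$ and $2^J$ be the largest powers of two not exceeding

$$n^{2/3}\ell^{-11},\qquad \ell^{34/3},\qquad \eta\ell$$

respectively. Except in Lemma 1 and Appendix C, $m\le m_0$ and $H\le H_0$ range over $1,2,4,\dots$. For $j\le k_m=\lfloor n/m\rfloor$, let $\bar Y_{m,j}$ be the mean of the $Y_i$ over the block $(j-1)m<i\le jm$.

**Fine scales.** Set $X_{m,j}=\sqrt m(\bar Y_{m,j+1}-\bar Y_{m,j})$ and

$$Q_m=\frac1{k_m-1}\sum_{j<k_m}(X_{m,j}+t)_+^2-t^2 .$$

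If $\gamma$ is the autocorrelation of the errors, $X_{m,j}$ has variance $\sigma^2\sum_hc_m(h)\gamma(h)$. Here $c_m(h)=2-3|h|/m$ for $|h|\le m$, and $c_m(h)=-(2-|h|/m)_+$ otherwise.

We estimate such sums from differences, in the spirit of Hall and Van Keilegom (2003). With $\tilde Y_j=(Y_{j+1}+\dots+Y_{j+p})/p$, let

$$\hat v_p(c)=\frac1{n-6p}\sum_{i=p+1}^{n-5p}(Y_i-\tilde Y_{i+2p})\sum_{|h|\le p}c(h)(Y_{i+h}-\tilde Y_{i+4p}). \tag{4}$$

When the weights are non negative, a monotone trend can only bias (4) upwards. The first rejection event is

**R1** $\quad Q_m>\hat v_p(c_m)+A_2u_{m,p}$ for some powers of two $2\le p<m\le m_0$, where

$$u_{m,p}=p^{1-\beta}+\sqrt{m\log\ell/n}+\ell^2m^{3/2}/n .$$

**Large violations at coarse scales.** Let $k=k_{m_0}$ and $W=(\sqrt{m_0}\,\bar Y_{m_0,x})_{x\le k}$. Call $(x,x')$ an $H$-pair if $H\le x<x'\le k-H+1$. For such a pair, $w\in\mathbb R^k$ and $h\le H$, set

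$$y_h(w)=\frac1h\sum_{r=0}^{h-1}(w_{x-r}-w_{x'+r}),\qquad b_H=A_1\sqrt{\ell/H}.$$

**R2** $\quad y_H(W)<-b_H/4$ for some $H$ and some $H$-pair.

This is a comparison of local means, as in Baraud et al. (2005) and Salomond (2013).

**Small violations at coarse scales.** For an $H$-pair and $0\le i\le J$, let $h_i=\max(1,2^{-18i}H)$ and $z_i=y_{h_i}(w)/b_H$. For large $n$ we have $h_J=1$. With $\operatorname{sinc}u=\sin u/u$, define

$$\Lambda_0=\prod_{i=0}^J\operatorname{sinc}^2(2^{-10i}z_i),\qquad \Lambda_{i+1}=\Lambda_i(1-4^i\Lambda_iz_i), \tag{5}$$

$$G_{x,x'}(w)=(4^Jz_J\Lambda_J^2)^{14},\qquad T_H(w)=\frac1k\sum_{H\text{-pairs}}\frac{G_{x,x'}(w)}{x'-x}.$$

Appendix B.3 shows that $T_H(w)=\int e^{\mathrm i\langle\xi,w\rangle}\nu_H(d\xi)$ for a compactly supported complex measure $\nu_H$. As in Lepski et al. (1999), we correct each frequency for the noise. With $p_0=\lceil n^{1/4}\rceil$ and $\hat s=\hat v_{p_0}(1)$, put

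$$\hat T_H=\int e^{\mathrm i\langle\xi,W\rangle+\hat s|\xi|^2/2}\,\nu_H(d\xi).$$

This number is real because $T_H$ is real.

**R3** $\quad\hat T_H>8$ for some $H$.

**The test.** Set $\phi_n(Y)=1$ if $Y_1-Y_n\le2t$ and at least one of R1, R2, R3 occurs, and $\phi_n(Y)=0$ otherwise. Finally, let

$$\hat\sigma^2=\frac1{2(n-h)}\sum_{i\le n-h}(Y_{i+h}-Y_i)^2,\qquad h=\lceil\ell\rceil,$$

and let $\hat S$ be the smallest number $2^j\ge2\hat\sigma$ with $j\in\mathbb Z$. Our test is $\psi_n(Y)=\phi_n(Y/\hat S)$, with $\psi_n=0$ if $\hat\sigma=0$.

### 2.2 Theoretical results

For $\beta\in(1,\infty]$ and $B\ge1$, let $\mathcal E$ be the class of error vectors that satisfy the following conditions.

**C1** $\mathrm E\epsilon_i=0$ and $\mathrm E\epsilon_i\epsilon_j=\gamma(i-j)$, where $\gamma(0)=1$ and $|\gamma(h)|\le B(1+|h|)^{-\beta}$ for $h\ne0$.

**C2** For all $r\ge3$ and all $i$, $\ \sum_{i_2,\dots,i_r}|\operatorname{cum}(\epsilon_i,\epsilon_{i_2},\dots,\epsilon_{i_r})|\le r!B^r$.

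Gaussian errors always satisfy **C2**. For $B$ large enough, both conditions hold for a standardised linear process with i.i.d. sub-exponential innovations and coefficients $O(|j|^{-\beta})$.

We also enlarge the alternative. Write $f_i=f(i/n)$ and

$$V_f=\max_if_i-\min_if_i,\qquad \Omega_f(p)^2=\max_{1\le h\le p}\frac1n\sum_{i\le n-h}(f_{i+h}-f_i)^2 .$$

Let $\mathcal N(\alpha,L)$ be the set of $f$ with $V_f\le L$ and $\Omega_f(p)\le L(p/n)^\alpha$ for all $p\le n$. It contains $\mathcal H(\alpha,L)$. For $\alpha=1/2$ it also contains every function of total variation at most $L$.

**Theorem 1** *Fix $\beta\in(1,\infty]$ and $B\ge1$. For suitable $A_1,A_2,\eta$,*

$$\sup_{\epsilon\in\mathcal E}\ \sup_{\sigma\ge0}\ \sup_{f\in\mathcal F}\ \mathrm E(\psi_n)=o(1). \tag{6}$$

*Moreover, for all $\alpha\in(0,1]$, $L>0$ and $0<\underline\sigma\le\overline\sigma<\infty$, there is $M$ such that*

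$$\sup_{\epsilon\in\mathcal E}\ \sup_{\underline\sigma\le\sigma\le\overline\sigma}\ \sup_{f\in\mathcal N(\alpha,L),\ d_n(f,\mathcal F)\ge M\rho_n(\alpha)}\mathrm E(1-\psi_n)=o(1). \tag{7}$$

The lower bounds already hold in a smaller model. Let $\mathcal R_n(\mathcal A)$ be the infimum over all tests of the sum of two errors:

- the largest type I error over $f\in\mathcal F$, $\sigma\in[1,2]$ and Gaussian $\epsilon\in\mathcal E$;
- the largest type II error over $f\in\mathcal A$, with $\sigma=1$ and independent standard Gaussian errors.

Put $\mathcal A(\alpha,\rho)=\{f\in\mathcal H(\alpha,L):d_n(f,\mathcal F)\ge\rho\}$. Let $\rho_n^*(\alpha)$ be (3) with $\log\log n$ replaced by 1.

**Theorem 2** *Fix $\beta\in(1,\infty]$, $B\ge1$ and $L>0$.*

*(i) For all $\alpha\in(0,1]$ and $\varepsilon>0$, there is $c>0$ such that $\liminf_n\mathcal R_n(\mathcal A(\alpha,c\rho_n^*(\alpha)))\ge1-\varepsilon$.*

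*(ii) For all $1/4<\alpha_1<\alpha_2\le1$, there is $c>0$ such that*

$$\mathcal R_n\Big(\bigcup_{\alpha_1\le\alpha\le\alpha_2}\mathcal A\big(\alpha,c(\sqrt{\log\log n}/n)^{2\alpha/(4\alpha+1)}\big)\Big)\to1 .$$

Thus $\psi_n$ attains the minimax rate whenever the first or third term of (3) leads. On an interval where the second term leads, the iterated logarithm is the unavoidable cost of adaptation, as in Spokoiny (1996). For $\beta=2$ this interval shrinks to the point $\alpha=1/2$, and we do not claim that the factor is needed there. Theorem 2 also shows that a test valid on all of $\mathcal E$ pays the first term even when the errors happen to be independent.

We now explain the role of (5). If all the $z_i$ were equal, $a_i=4^i\Lambda_iz_i$ would follow the logistic map $a\mapsto4a(1-a)$. Then $a_J$ would be a rescaled Chebyshev polynomial in $a_0$. It would be bounded under $H_0$ and would magnify a small negative value by $4^J\asymp\ell^2$. But a contrast over a narrow window is too noisy to be raised to a degree of order $\ell$.

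Under $H_0$, contrasts over wider windows are larger, so the iteration stays bounded if we start with wide windows and narrow them gradually. The noisy contrasts then enter with low degree. This device is borrowed from quantum search, where one amplifies a cheaply recognised superset first (Kimmel et al., 2015) and nests many small amplifications (Aaronson and Ambainis, 2005).

### 2.3 A choice for the prior

Salomond (2013) enlarges the null hypothesis and rejects when the enlarged null has small posterior probability. Our rate is attained by a rule of this form.

Give the heights $\omega_1,\dots,\omega_n$ of a step function independent $N(0,\lambda^2)$ priors, and use the working likelihood $Y_i\sim N(\omega_i,s_0^2)$, with any fixed $\lambda,s_0>0$. Take $\{\omega:\psi_n(\omega)=0\}$ as the enlarged null. By (6) with $\sigma=0$, it contains every non increasing vector once $n$ is large. For fixed $\vartheta\in(0,1)$, let

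$$\delta_n^\pi=\mathbb I\{\pi(\psi_n(\omega)=1\mid Y)>\vartheta\}.$$

**Corollary 1** *Theorem 1 holds with $\delta_n^\pi$ in place of $\psi_n$.*

*Proof.* A posterior draw is $\omega=\kappa Y+\sqrt\kappa s_0N$, where $\kappa=\lambda^2/(\lambda^2+s_0^2)$ and $N$ is an independent standard Gaussian vector. Unconditionally, $\omega$ follows (1) with regression function $\kappa f$ and variance $\kappa^2\sigma^2+\kappa s_0^2$. Its standardised errors belong to $\mathcal E$, since the added noise shrinks correlations and higher cumulants. Apply Theorem 1 to $\omega$, and then Markov's inequality to the posterior probability of a wrong decision. ∎

## 3 Discussion

The three terms of (3) have different causes. The first is the size of a trend that can pass for correlated noise. The second is the usual cost of detecting a signal. The third comes from the shape constraint and is unaffected by short range dependence. The exponent $\alpha/(2\alpha+1)$ reappears only at $\alpha=1$ or as $\beta\downarrow1$.

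The results are asymptotic. The powers of $\log n$ in the construction were chosen to simplify the proofs, and another calibration would be needed at realistic sample sizes. The test requires the bounds $(\beta,B)$. In Corollary 1 the gain comes from the shape of the enlarged null, and we make no claim that the discrepancy of Salomond (2013) can achieve it. We have not treated long memory or sharp constants.

## A Proof of Theorem 1

Throughout, $n$ is large. Constants $c,C$ depend on $(\beta,B)$, and also on $(\alpha,L)$ in statements involving these parameters. "With high probability" means with probability tending to one, uniformly over the parameters considered.

For $a\in\mathbb R^N$, $|a|$ is the Euclidean norm, $|a|_\infty$ is the maximum norm, and $\|a\|_q=(N^{-1}\sum|a_j|^q)^{1/q}$. Let $D(a)$ be the $\|\cdot\|_2$ distance from $a$ to the non increasing vectors. We use the following fact for $R\in\mathbb R_+^N$:

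$$a_{j'}-a_j\le R_j+R_{j'}\ \text{ for all }j<j'\quad\Longrightarrow\quad D(a)\le\|R\|_2. \tag{8}$$

Indeed, $g_j=\min_{i\le j}(a_i+R_i)$ is non increasing and $|g_j-a_j|\le R_j$.

The five lemmas below are proved in Appendix B.

**Lemma 1** *Let $\epsilon\in\mathcal E$.*

*(i) For $a\in\mathbb R^n$, $\operatorname{Var}\langle a,\epsilon\rangle\le C|a|^2$, and $|\langle a,\epsilon\rangle|\le C(|a|\sqrt\ell+|a|_\infty\ell)$ with probability at least $1-n^{-2}$. If $|a|_\infty\le1/(2B)$, then*

$$\mathrm Ee^{\mathrm i\langle a,\epsilon\rangle}=\exp\{-\tfrac12\operatorname{Var}\langle a,\epsilon\rangle+O(|a|^2|a|_\infty)\}.$$

*(ii) Let $1\le m\le n^{2/3}$ and $Q=\sum a_{ij}\epsilon_i\epsilon_j$, where $|a_{ij}|\le K/n$ and $a_{ij}=0$ for $|i-j|>Km$. Then $|Q-\mathrm EQ|\le C_K\sqrt{m\log\ell/n}$ with probability at least $1-\ell^{-3}$.*

Assume $0\le\sigma\le1$ until the last step. Write $W=\mu+Z$, where $\mu=\mathrm EW$. By Lemma 1(i) and a union bound, we can fix $A_1$ so that the event

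$$E=\big\{|\sigma\sqrt m\,\bar\epsilon_{m,j}|\le t/2\ \text{ for all }m,j\big\}\cap\big\{|y_H(Z)|\le b_H/4\ \text{ for all }H\text{ and all }H\text{-pairs}\big\}$$

has high probability. Put $\delta_{m,j}=(\bar f_{m,j+1}-\bar f_{m,j})_+$ for $1\le j<k_m$, and $\Delta_m=\|\delta_{m,\cdot}\|_2$.

**Lemma 2** *For $A_2$ large enough, the following hold with high probability.*

*(i) If $f\in\mathcal F$ and $V_f\le3t$, then R1 does not occur.*

*(ii) If $f\in\mathcal N(\alpha,L)$, then R1 occurs or $\sum_m\Delta_m\le C\rho_n(\alpha)$.*

**Lemma 3** *For $\eta$ small enough, if $\Omega_f(6p_0)\le n^{-1/4}$, then $\max_H|\hat T_H-T_H(\mu)|\le1$ with high probability.*

**Lemma 4** *Let $w\in\mathbb R^k$.*

*(i) If $w$ is non increasing, then $T_H(w)\le7$ for all $H$.*

*(ii) Suppose that $\max w-\min w\le L\sqrt{m_0}$. If, for all $H$, $T_H(w)\le9$ and $y_H(w)\ge-b_H/2$ for every $H$-pair, then $D(w)\le Cb_{H_0}\ell^{-2}$.*

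**Lemma 5** *For every $f$, $\ d_n(f,\mathcal F)\le C\big(D(\mu)/\sqrt{m_0}+\sum_m\Delta_m\big)$.*

**Consistency under $H_0$.** Let $f\in\mathcal F$. If $V_f>3t$, then $Y_1-Y_n>2t$ on $E$, so $\phi_n=0$.

Suppose that $V_f\le3t$. Lemma 2(i) excludes R1, and R2 cannot occur on $E$. Monotonicity gives

$$\Omega_f(p)^2\le V_f^2p/n, \tag{9}$$

so Lemma 3 applies. Together with Lemma 4(i), it excludes R3. Hence $\phi_n=0$ with high probability.

**Consistency under $H_1$ and upper bound for the separation rate.** Let $f\in\mathcal N(\alpha,L)$. Work on $E$, on the event of Lemma 2(ii) and, if $\alpha\ge1/2$, on that of Lemma 3, whose hypothesis then holds. Suppose that $\phi_n=0$. Since $Y_1-Y_n\le L+t\le2t$, none of R1, R2, R3 occurs. Thus $\sum_m\Delta_m\le C\rho_n(\alpha)$, and $y_H(\mu)\ge-b_H/2$ for all $H$-pairs.

If $\alpha<1/2$, take $H=1$ and use (8). This gives

$$D(\mu)/\sqrt{m_0}\le b_1/\sqrt{m_0}\le Cn^{-1/3}\ell^6\le\rho_n(\alpha),$$

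because $2\alpha/(4\alpha+1)<1/3$.

If $\alpha\ge1/2$, then $T_H(\mu)\le9$ for all $H$, and Lemma 4(ii) gives

$$D(\mu)/\sqrt{m_0}\le Cn^{-1/3}\ell^{\,1/2-17/3-2+11/2}=Cn^{-1/3}\ell^{-5/3}.$$

In both cases Lemma 5 yields $d_n(f,\mathcal F)\le C\rho_n(\alpha)$. So $\phi_n=1$ with high probability whenever the distance exceeds this bound.

**Unknown scale.** Now let $\sigma\ge0$ be arbitrary. Let $F$ be the value of $\hat\sigma$ on the noiseless data, and $S_0^2=\sigma^2+F^2$. If $S_0=0$, then $\psi_n=0$.

Otherwise, the pure noise part of $\hat\sigma^2$ is $\sigma^2(1+o_P(1))$ by **C1** and Lemma 1(ii). The cross term is centred with standard deviation at most $C\sigma F/\sqrt n$. Hence $\hat\sigma/S_0\to1$ in probability, uniformly. With high probability, $\hat S$ is therefore one of the at most four numbers $S=2^j$ in $[S_0,8S_0]$.

For each of these deterministic values, $Y/S$ follows (1) with function $f/S$ and noise level at most 1. A union bound gives (6). In the setting of (7) we have $\underline\sigma\le S\le8(\overline\sigma+L)$, so $f/S\in\mathcal N(\alpha,L/\underline\sigma)$, and (7) follows for $M$ large. ∎

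## B Proof of Lemmas 1 to 5

### B.1 Proof of Lemma 1

Write $\kappa_r$ for the cumulant of order $r$.

(i) The variance bound follows from $\sum|\gamma(h)|\le C$. For $r\ge3$, the inequality $|a_{i_1}\cdots a_{i_r}|\le r^{-1}\sum_s|a_{i_s}|^r$ and **C2** give

$$|\kappa_r(\langle a,\epsilon\rangle)|\le r!B^r|a|^2|a|_\infty^{r-2}.$$

The cumulant series, and hence the moment series, converges for $|z|<1/(B|a|_\infty)$. For complex $z$ with $|z|\le1/(2B|a|_\infty)$ we obtain

$$\big|\log\mathrm Ee^{z\langle a,\epsilon\rangle}-\tfrac12z^2\operatorname{Var}\langle a,\epsilon\rangle\big|\le2B^3|z|^3|a|^2|a|_\infty\le B^2|z|^2|a|^2 .$$

Chernoff's bound gives the deviation inequality, and $z=\mathrm i$ gives the last claim.

(ii) We use the formula of Leonov and Shiryaev (1959):

$$\operatorname{cum}(\epsilon_{i_1}\epsilon_{i_2},\dots,\epsilon_{i_{2r-1}}\epsilon_{i_{2r}})=\sum_{\mathcal P}\prod_{b\in\mathcal P}\operatorname{cum}(\epsilon_{i_s}:s\in b).$$

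The sum runs over the partitions $\mathcal P$ of $\{1,\dots,2r\}$ whose blocks form a connected multigraph under the $r$ edges $\{2s-1,2s\}$. Singletons contribute zero, so we may assume that $\mathcal P$ has $v\le r$ blocks.

To bound the contribution of $\mathcal P$ to $\kappa_r(Q)$, choose a spanning tree. Bound the coefficient $a_{ij}$ on each of the other $r-v+1$ edges by $K/n$. Then sum over the indices, starting from the leaves. A block $b$ with one index fixed contributes at most $|b|!C^{|b|}$, a tree edge at most $Cm/n$, and the last index at the root a factor $n$. The result is at most

$$(2r)!\,C^r\,n^{-(r-v)}(m/n)^{v-1}\le(2r)!\,C^r(m/n)^{r-1}.$$

There are at most $(2r)^{2r}$ partitions. Hence $S=\sqrt{n/m}\,(Q-\mathrm EQ)$ satisfies $|\kappa_r(S)|\le(Cr)^{4r}(m/n)^{r/2-1}$ for $r\ge2$.

Take $q=\lceil\log\ell\rceil$ and expand $\mathrm ES^{2q}$ in cumulants. Pairings contribute at most $(Cq)^q$, and the other partitions at most $(Cq)^{10q}n^{-1/6}=o(1)$. Markov's inequality gives $\mathrm P(|S|>C'\sqrt q)\le e^{-3q}$ for $C'$ large. ∎

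### B.2 Proof of Lemma 2

We apply Lemma 1 only $O(\ell^2)$ times, so all the resulting bounds hold together with high probability. We also work on $E$.

*The variance estimator.* For $|c|_\infty\le2$, put $v(c)=\sigma^2\sum_{|h|<n}c(h)\gamma(h)$. Split (4) into three parts.

- The signal part $S_p(c)$ satisfies $|S_p(c)|\le Cp\,\Omega_f(6p)^2$.
- The noise part is a quadratic form with coefficients $O(1/n)$ and bandwidth $6p$. Every covariance involving one of the two local averages has lag larger than $p$. So its mean is $v(c)+O(p^{1-\beta})$.
- The cross term is $\langle a,\epsilon\rangle$ with $|a|\le Cp\,\Omega_f(6p)/\sqrt n$. Indeed, the two factors in (4) are linear maps of operator norm at most $2$ and $Cp$. Their values at $f$ have norm at most $\sqrt n\,\Omega_f(6p)$ and $Cp\sqrt n\,\Omega_f(6p)$.

Lemma 1 therefore gives

$$|\hat v_p(c)-v(c)-S_p(c)|\le C\Big(p^{1-\beta}+\sqrt{p\log\ell/n}+\ell p\,\Omega_f(6p)/\sqrt n\Big). \tag{10}$$

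*The statistic.* Fix $m$. Write $X_{m,j}=\theta_j+\zeta_j$ with $\theta_j=\mathrm EX_{m,j}$, and let "av" denote the average over $j<k_m$. On $E$ we have $|\zeta_j|\le t$ and, by telescoping, $|\operatorname{av}\zeta|\le t/(k_m-1)$. With Lemma 1(ii), this yields

$$|\operatorname{av}(\zeta+t)^2-t^2-v(c_m)|\le Cu_{m,p}. \tag{11}$$

(i) Here $\theta_j\le0$, so (11) gives $Q_m\le v(c_m)+Cu_{m,p}$. Since $p\le m/2$, the weights $c_m(h)$ are positive for $|h|\le p$, and thus $S_p(c_m)\ge0$. By (9) and (10), $\hat v_p(c_m)\ge v(c_m)-Cu_{m,p}$. A large $A_2$ excludes R1.

(ii) Put $\tilde\theta_j=\max(\theta_j,-2t)$, $w^2=\operatorname{av}\theta_+^2=m\Delta_m^2$ and $\tau=L\sqrt m/(k_m-1)$. Since $0\le\zeta_j+t\le2t$,

$$(X_{m,j}+t)_+^2=(\tilde\theta_j+\zeta_j+t)_+^2\ge(\zeta_j+t)^2+2\tilde\theta_j(\zeta_j+t)+(\theta_j)_+^2 .$$

This is an equality if $\theta_j\ge0$, and follows from convexity otherwise. By telescoping, $\operatorname{av}\tilde\theta\ge\operatorname{av}\theta\ge-\tau$. Hence

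$$\operatorname{av}\tilde\theta^2\le w^2+2t\operatorname{av}\theta_-\le w^2+2t(w+\tau).$$

Lemma 1(i) then gives

$$2|\operatorname{av}(\tilde\theta\zeta)|\le C\ell\Big(\frac{\operatorname{av}\tilde\theta^2}{k_m}\Big)^{1/2}\le\frac{\operatorname{av}\tilde\theta^2}{k_m^{1/3}}+\frac{C\ell^2}{k_m^{2/3}}\le\frac{w^2}2+2t\tau+\frac{C\ell^2}{k_m^{2/3}}.$$

Both $t\tau$ and $\ell^2k_m^{-2/3}$ are $O(u_{m,p})$, the latter because $k_m\ge n^{1/3}$. With (11) we obtain

$$Q_m\ge v(c_m)+w^2/2-Cu_{m,p}.$$

On the other hand, (10) and $\ell p\Omega/\sqrt n\le p\Omega^2+\ell^2p/n$ give

$$\hat v_p(c_m)\le v(c_m)+Cu_{m,p}+Cp(p/n)^{2\alpha}.$$

If R1 does not occur, it follows that for all $2\le p<m\le m_0$,

$$\Delta_m\le C\Big[\sqrt{\frac pm}\Big(p^{-\beta/2}+\Big(\frac pn\Big)^\alpha\Big)+\Big(\frac{\log\ell}{nm}\Big)^{1/4}+\frac{\ell m^{1/4}}{\sqrt n}\Big].$$

For $m\le p$, Jensen's inequality gives $\Delta_m\le C\Omega_f(m)\le C(m/n)^\alpha$. Summing these geometric series,

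$$\sum_m\Delta_m\le C\Big[\Big(\frac pn\Big)^\alpha+p^{-\beta/2}+\Big(\frac{\log\ell}{np}\Big)^{1/4}+n^{-1/3}\ell^{-7/4}\Big].$$

Take for $p$ the smallest power of two that is at least

$$\max\big\{2,\ n^{2\alpha/(2\alpha+\beta)},\ (n^{4\alpha-1}\log\ell)^{1/(4\alpha+1)}\big\}.$$

Both exponents of $n$ are below $2/3$, so $p<m_0$. The bound is then at most $C\rho_n(\alpha)$. ∎

### B.3 Proof of Lemma 3

In this proof the constants do not depend on $\eta$.

*Fourier representation.* Let $\mathcal W(a,r)$ be the set of Fourier transforms of measures on $\{|\xi|\le r\}$ with total variation at most $a$. Under multiplication of functions, the bounds $a$ multiply and the radii $r$ add.

On the real line, $\sin$ and $\operatorname{sinc}$ belong to $\mathcal W(1,1)$. The linear form $w\mapsto2^{-10i}z_i$ has norm $2^{-10i}\sqrt{2/h_i}/b_H\le2^{-i}\sqrt{2/\ell}$. With $r=6/\sqrt\ell$, it follows that

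$$\Lambda_0\in\mathcal W(1,r),\qquad \Lambda_0z_i\in\mathcal W(2^{10i},r).$$

By (5), $\Lambda_i=\Lambda_0P_i$, where $P_0=1$ and $P_{i+1}=P_i-4^iP_i^2\Lambda_0z_i$. By induction, $P_i\in\mathcal W(a_i,(2^i-1)r)$ with $a_0=1$ and $a_{i+1}=2^{12i+1}a_i^2$. Thus

$$\log_2a_i=2^i\sum_{j<i}(12j+1)2^{-j-1}\le13\cdot2^i .$$

Since $2^J\le\eta\ell$,

$$G_{x,x'}=\big(4^J(\Lambda_0z_J)\Lambda_0P_J^2\big)^{14}\in\mathcal W(n^{C\eta},C\eta\sqrt\ell).$$

The frequencies of $G_{x,x'}$ vanish outside the two windows of length $H$ attached to $x$ and $x'$. Averaging over the pairs gives $\nu_H$, which has total variation at most $\ell n^{C\eta}$.

*Known variance.* Put $s=v(1)$, $c_0=\min(1,\beta-1)/5$ and $\Xi(\xi)=e^{\mathrm i\langle\xi,Z\rangle+s|\xi|^2/2}-1$. The absolute row sums of $\operatorname{Cov}(Z)-sI$ are at most

$$2\sum_h\min(1,|h|/m_0)|\gamma(h)|\le Cm_0^{-\min(1,\beta-1)/2}.$$

Also, $\langle\xi,Z\rangle=\langle a,\epsilon\rangle$ with $|a|\le|\xi|$ and $|a|_\infty\le|\xi|/\sqrt{m_0}$. By Lemma 1(i), $|\mathrm E\Xi(\xi)|\le n^{-c_0}$ for $|\xi|\le\ell$.

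If $\xi$ and $\xi'$ have disjoint supports, then

$$\Xi(\xi)\Xi(\xi')=\Xi(\xi+\xi')-\Xi(\xi)-\Xi(\xi').$$

For frequencies of two pairs with disjoint windows, the mean of this product is therefore at most $3n^{-c_0}$ in modulus. For other frequencies we use $|\Xi|\le2n^{C\eta}$. The pairs whose windows meet those of a given pair have total weight at most $CH\ell/k$ in $T_H$.

Let $\tilde T_H$ be $\hat T_H$ with $s$ in place of $\hat s$. Then $\tilde T_H-T_H(\mu)=\int e^{\mathrm i\langle\xi,\mu\rangle}\Xi(\xi)\nu_H(d\xi)$, and so

$$\mathrm E(\tilde T_H-T_H(\mu))^2\le C\ell^2n^{C\eta}(n^{-c_0}+H_0/k).$$

*Estimated variance.* The bound (10), with $p=p_0$ and $\Omega_f(6p_0)\le n^{-1/4}$, gives $|\hat s-s|\le n^{-c_0}$ with high probability. In that case $|\hat T_H-\tilde T_H|\le C\ell^2n^{C\eta-c_0}$.

Choose $\eta$ with $C\eta<c_0/2$. Chebyshev's inequality and a union bound over the $O(\log\ell)$ values of $H$ complete the proof. ∎

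### B.4 Proof of Lemma 4

(i) For non increasing $w$ we have $z_0\ge\dots\ge z_J\ge0$. Put $a_i=4^i\Lambda_iz_i$. Then $\Lambda_0\in[0,1]$ and $0\le a_0\le z_0\operatorname{sinc}^2z_0\le1$. If $\Lambda_i,a_i\in[0,1]$, then $\Lambda_{i+1}\in[0,1]$ and

$$0\le a_{i+1}=4^{i+1}\Lambda_i(1-a_i)z_{i+1}\le4a_i(1-a_i)\le1 .$$

Thus $u=4^Jz_J$ satisfies $\Lambda_J\le\min(1,1/u)$, and $G_{x,x'}\le\min(u,1/u)^{14}$.

For disjoint integer intervals $I$ and $I'$, we have $\sum_{I\times I'}|x'-x|^{-1}\le|I|+|I'|$. Indeed, at most $d$ pairs are at distance $d$, and fewer than $|I|+|I'|$ distances occur.

Given $y>0$, the sets $I_j=\{x:jy\le w_x<(j+1)y\}$ are intervals. A pair with $y\le w_x-w_{x'}<2y$ lies in some $I_j\times(I_{j-1}\cup I_{j-2})$. So the sum of $1/(x'-x)$ over such pairs is at most $3k$. Splitting according to $2^r\le u<2^{r+1}$, $r\in\mathbb Z$, gives

$$T_H(w)\le6\sum_{r\ge0}2^{-14r}<7 .$$

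(ii) Put $d=D(w)$, $b=b_{H_0}$ and $\mathsf D=d\ell^2/b$. We must show that $\mathsf D\le C$. For $x<x'$ let $v_{xx'}=v_{x'x}=(w_{x'}-w_x)_+$, and let $v_{xx}=0$.

Call $x$ *$H$-regular* if $H\le x\le k-H+1$ and, for both signs and all powers of two $h\le H$,

$$\Big|\frac1h\sum_{r=0}^{h-1}w_{x\pm r}-w_x\Big|\le\frac{b_H}{32}\Big(\frac hH\Big)^{1/6}. \tag{12}$$

Every site is 1-regular, and an $H$-regular site is $H'$-regular for $H'\le H$. Let $H(x)$ be the largest $H\le H_0$ for which $x$ is $H$-regular, and let $\lambda_x=(H_0/H(x))^{1/2}=b_{H(x)}/b$.

*Step 1: few sites are irregular.* Write $w=g+e$, where $g$ is the projection of $w$ on the non increasing vectors. Then $\|e\|_2=d$, and the range of $g$ is at most $L\sqrt{m_0}$.

Consider the left side of (12). For $g$, its sum over $x$ is at most $hL\sqrt{m_0}$. For $e$, the sum of its squares is at most $4kd^2$. By Markov's inequality, the proportion of sites that are not $H$-regular is at most

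$$\frac{2H}k+C\sum_{h\le H}\Big[\frac{h\sqrt{m_0}}{kb_H}\Big(\frac Hh\Big)^{1/6}+\frac{d^2}{b_H^2}\Big(\frac Hh\Big)^{1/3}\Big]\le C\Big(\frac H{H_0}\Big)^{3/2}+\frac{Cd^2H^{1/3}}{b_H^2}.$$

Here $h$ runs over powers of two, and we used $\sqrt{m_0}/(k\sqrt\ell)\le C\ell^{-17}\le CH_0^{-3/2}$.

A site with $H(x)=H<H_0$ is not $2H$-regular. Therefore

$$\frac1k\sum_x\lambda_x^{5/2}\le C+\frac{Cd^2}{b^2}\sum_H\Big(\frac{H_0}H\Big)^{1/4}H^{1/3}\le C+\frac{Cd^2H_0^{1/3}}{b^2}\le C(1+\mathsf D^2), \tag{13}$$

because $H_0^{1/3}\le\ell^4$.

*Step 2: violations between regular sites are amplified.* Let $x<x'$ be $H$-regular, with $v=v_{xx'}/b_H>0$. By (12), $z_i=-v+o_i$ with $|o_i|\le8^{-i}/16$. (When $h_i=1$ we have $o_i=0$.)

Since $z_0\ge-1/2$, we get $v\le9/16$, and so $|z_i|\le5/8$ for all $i$. From $\operatorname{sinc}^2u\ge1-u^2/3$ it follows that $3/4\le\Lambda_0\le1$.

Let $i_0$ be the first index $i\le J$ with $8^{-i}/16\le v$, or $J$ if there is none. For $i<i_0$ we have $|4^iz_i|\le2^{-i}/8$. As long as $0<\Lambda_i\le2$, the ratio $\Lambda_{i+1}/\Lambda_i$ is thus within $2^{-i}/4$ of 1. Products of such ratios lie in $[1/2,e^{1/2}]$. By induction, $3/8\le\Lambda_i\le2$ for $i\le i_0$.

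For $i_0\le i<J$ we have $z_i\le0$, so $\Lambda_{i+1}\ge\Lambda_i$. Hence $\Lambda_J\ge3/8$ and $G_{x,x'}\ge c(\ell^2v_{xx'}/b_H)^{14}$. All terms of $T_H(w)$ are non negative and $T_H(w)\le9$. Consequently

$$\sum_{x<x'\text{ both }H\text{-regular}}\frac{v_{xx'}^{14}}{x'-x}\le Ck(b_H\ell^{-2})^{14}. \tag{14}$$

*Step 3: from pairs to the distance.* Set

$$u_{xx'}=\frac{v_{xx'}}{\max(\lambda_x,\lambda_{x'})^{15/14}},\qquad U_x^{14}=\sum_{x'\ne x}\frac{u_{xx'}^{14}}{|x'-x|}.$$

If $\max(\lambda_x,\lambda_{x'})=b_H/b$, both sites are $H$-regular. Divide (14) by $(b_H/b)^{15}$ and sum over $H$. As $\sum_Hb/b_H\le C$, this gives $\|U\|_{14}\le Cb\ell^{-2}$.

Let $R_x=\max_{I\ni x}|I|^{-1}\sum_{x'\in I}v_{xx'}$, the maximum being over intervals. Averaging $w_{x'}-w_x\le v_{xy}+v_{yx'}$ over $y\in[x,x']$ gives $w_{x'}-w_x\le R_x+R_{x'}$. By (8), $d\le\|R\|_2$.

For $I\ni x$ we have $|I|^{-1}\sum_{x'\in I}u_{xx'}^{14}\le U_x^{14}$. The Cauchy–Schwarz and Jensen inequalities give

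$$R_x^2\le2U_x^2\,\mathcal M(\lambda^{15/7})_x,\qquad\text{where }\ \mathcal M(a)_x=\max_{I\ni x}|I|^{-1}\sum_{y\in I}|a_y| .$$

The Hardy–Littlewood maximal inequality states that $\|\mathcal M(a)\|_q\le C_q\|a\|_q$ for $q>1$. With Hölder's inequality and (13), it gives

$$d^2\le2\|U\|_{14}^2\,\|\mathcal M(\lambda^{15/7})\|_{7/6}\le C(b\ell^{-2})^2(1+\mathsf D^2)^{6/7}.$$

Thus $\mathsf D^2\le C(1+\mathsf D^2)^{6/7}$, which forces $\mathsf D\le C$. ∎

### B.5 Proof of Lemma 5

Write $\mu=g+e$, with $g$ non increasing and $\|e\|_2=D(\mu)$. Extend $\delta_{m,j}$ and $e_j$ by zero outside their ranges.

Fix $i<i'$. Let $m^*\le m_0$ be the largest length of a block contained in $[i,i']$. For $m\le m^*$, let $j_m$ and $j'_m$ index the first and last blocks of length $m$ in $[i,i']$. In particular $j_1=i$ and $j'_1=i'$.

For $m<m^*$, the first block of length $2m$ consists of blocks $j_m,j_m+1$ or of blocks $j_m+1,j_m+2$. The situation at the right end is symmetric. Hence

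$$\bar f_{2m,j_{2m}}-\bar f_{m,j_m}\le\delta_{m,j_m}+\delta_{m,j_m+1},\qquad \bar f_{m,j'_m}-\bar f_{2m,j'_{2m}}\le\delta_{m,j'_m-1}+\delta_{m,j'_m-2}.$$

It remains to bound $\bar f_{m,j'_m}-\bar f_{m,j_m}$ at $m=m^*$. If $m^*<m_0$, at most two blocks of this length fit in $[i,i']$, and the difference is at most $\delta_{m,j_m}$. If $m^*=m_0$, it is at most $(|e_{j_m}|+|e_{j'_m}|)/\sqrt{m_0}$.

Adding these bounds gives $f_{i'}-f_i\le R_i+R_{i'}$, where

$$R_i=\sum_m\ \sum_{|j-i/m|\le3}\delta_{m,j}+m_0^{-1/2}\sum_{|j-i/m_0|\le3}|e_j| .$$

By the triangle inequality, $\|R\|_2\le C(\sum_m\Delta_m+D(\mu)/\sqrt{m_0})$. Now apply (8). ∎

## C Proof of Theorem 2

Suppose that a prior gives probability $1-o(1)$ to $\mathcal A$, and let $P_1$ be the resulting law of $Y$. If $P_0$ is a mixture of null laws, then $\mathcal R_n(\mathcal A)\ge1-\mathrm{TV}(P_0,P_1)-o(1)$. For (i), it suffices to treat each term of $\rho_n^*$ separately. We use three facts.

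First, for every lag $h$,

$$d_n(f,\mathcal F)\ge D_h(f):=\frac1{2n}\sum_{i\le n-h}(f_{i+h}-f_i)_+, \tag{15}$$

because $(f_{i+h}-f_i)_+\le|f_{i+h}-g_{i+h}|+|f_i-g_i|$ for $g\in\mathcal F$.

Second, a function bounded by $a$ with Lipschitz constant $an/m$ belongs to $\mathcal H(\alpha,2a(n/m)^\alpha)$.

Third, let $(\xi_j)$ and $(\xi'_j)$ be i.i.d. sequences whose laws have the same first $q$ moments, and absolute moments of order $r$ at most $M_r$. Let $N$ be an independent standard Gaussian vector, and let $u_j\in\mathbb R^n$ satisfy $\sum|u_j|<\infty$. Then

$$\mathrm{TV}\Big(N+\sum\xi_ju_j,\ N+\sum\xi'_ju_j\Big)\le\sum_j\sum_{r>q}\frac{M_r|u_j|^r}{\sqrt{r!}}. \tag{16}$$

To see this, replace the variables one at a time. Each replacement costs at most the distance between $N+\xi_ju_j$ and $N+\xi_j'u_j$, which is a one dimensional problem. There we use the Hermite expansion $e^{ax-a^2/2}=\sum_ra^r\mathrm{He}_r(x)/r!$ and the bound $\mathrm E|\mathrm{He}_r(N_1)|\le\sqrt{r!}$. Infinite sums follow by passing to the limit.

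### C.1 The first term

Let $m=\lceil n^{2\alpha/(2\alpha+\beta)}\rceil$, $a=c_1n^{-\alpha\beta/(2\alpha+\beta)}$ and

$$f(x)=a\sum_{j\in\mathbb Z}\xi_j\,\chi(nx/m-j).$$

If $\beta<\infty$, take for $\chi$ a real Schwartz function with $\int\chi^2=1$ and Fourier transform supported in $(-\pi,\pi)$. Poisson summation gives

$$\sum_j\chi(x-j)\chi(x'-j)=\Gamma(x-x'),\qquad \Gamma(y)=\int\chi(u)\chi(u+y)\,du .$$

The function $\Gamma$ is Schwartz, with $\Gamma(0)=1$ and $\Gamma(1)<1$. If $\beta=\infty$, then $m=1$ and we take $\chi(x)=(1-|x|)_+$. The first identity then holds at the integers with $\Gamma(h)=\mathbb I\{h=0\}$.

*The null.* If the $\xi_j$ are standard Gaussian, $(f_i)+N$ is a centred stationary Gaussian vector with variance $1+a^2$. For $\beta<\infty$, its correlation at lag $h\ne0$ is at most

$$Ca^2(1+|h|/m)^{-\beta}\le Cc_1^2(1+|h|)^{-\beta}$$

in modulus. For $\beta=\infty$ it is zero. For small $c_1$ this is a null law, with regression function 0.

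*The alternative.* By Gaussian quadrature, there is a finitely supported law with the same first $q\ge2$ moments as $N(0,1)$. Draw the $\xi_j$ from it.

The vectors $u_j=(a\chi(i/m-j))_{i\le n}$ satisfy $\sum_j|u_j|^2=na^2$ and $|u_j|^2\le Ca^2m\le n^{-c}$, since $\beta>1$. As $M_r\le C_q^r\sqrt{r!}$, the bound (16) is $O(n^{1-c(q-1)/2})$. It tends to zero for a large fixed $q$. Having fixed $q$, we take $c_1$ small. Since $a\le c_1(m/n)^\alpha$, every such $f$ belongs to $\mathcal H(\alpha,L)$.

The variable $f_{i+m}-f_i$ is centred, is bounded by $Ca$, and has variance $2a^2(1-\Gamma(1))$. Hence $\mathrm ED_m(f)\ge ca$. Changing one $\xi_j$ changes $D_m(f)$ by at most $Cn^{-1}\sum_i|u_{j,i}|\le Cam/n$, and these bounds sum over $j$ to at most $Ca$. The Efron–Stein inequality gives $\operatorname{Var}D_m(f)\le Ca^2m/n=o(a^2)$. By (15), $d_n(f,\mathcal F)\ge ca$ with probability tending to one.

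### C.2 The second term

We adapt the arguments of Ingster (1993) and Spokoiny (1996). For $\alpha\le1/4$ the first term of $\rho_n^*$ is at least the second, so let $\alpha>1/4$.

Define the hat functions $\varphi_{m,j}(x)=(1-|nx/m-2j+1|)_+$. For $m$ a power of 8, let

$$g_{m,j}=\varphi_{m,4j-3}-\varphi_{m,4j-2}-\varphi_{m,4j-1}+\varphi_{m,4j},\qquad f=a\sum_{1\le j\le n/(8m)}\xi_jg_{m,j},$$

with independent uniform signs $\xi_j$. Each $\xi_jg_{m,j}$ contains a positive hat, on the first eighth of which $f_{i+m}-f_i\ge a/2$. So $D_m(f)\ge ca$ when $m\to\infty$ and $m=o(n)$. If $a=c_1(m/n)^\alpha$ with $c_1\le L/2$, then $f\in\mathcal H(\alpha,L)$.

Let $\mathcal L_m$ be the likelihood ratio of this mixture with respect to $N(0,I)$. As $|g_{m,j}|^2\le8m$ on the design,

$$\mathrm E_0\mathcal L_m^2=\prod_j\cosh(a^2|g_{m,j}|^2)\le\exp(4a^4mn).$$

For (i), take $m\asymp n^{(4\alpha-1)/(4\alpha+1)}$. Then $a\asymp c_1n^{-2\alpha/(4\alpha+1)}$ and $a^4mn\le Cc_1^4$. The total variation distance is below $\varepsilon$ for small $c_1$.

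For (ii), define $\alpha(m)$ by $m^{4\alpha+1}=n^{4\alpha-1}\log\ell$. At least $c\ell$ powers of 8 have $\alpha(m)\in[\alpha_1,\alpha_2]$. For each of them take $\alpha=\alpha(m)$, so that

$$a=c_1(\sqrt{\log\ell}/n)^{2\alpha/(4\alpha+1)},\qquad \mathrm E_0\mathcal L_m^2\le\ell^{4c_1^4}.$$

On the design, $g_{m,j}$ is orthogonal to affine functions. Every $g_{m',j'}$ with $m'\ge8m$ is affine on the support of $g_{m,j}$. Hence $\mathrm E_0\mathcal L_m\mathcal L_{m'}=1$ for $m\ne m'$. The uniform mixture over $m$ therefore has $\chi^2$ divergence at most $C\ell^{4c_1^4-1}$, which tends to zero for small $c_1$.

### C.3 The third term

We use the moment matching priors of Juditsky and Nemirovski (2002), also used by Blanchard et al. (2018), and recall their construction.

Let $x_r=\cos(r\pi/q)$ for $0\le r\le q$, and $x^*=1+q^{-2}$. Lagrange interpolation gives coefficients $e_r$ of sign $(-1)^r$ such that $P(x^*)=\sum e_rP(x_r)$ whenever $\deg P\le q$. Taking $P=1$ gives $\sum e_r=1$. Taking the Chebyshev polynomial of degree $q$ gives

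$$\sum|e_r|=\cosh(q\operatorname{arccosh}x^*)\le\cosh\sqrt2<3 .$$

The measures $\sum(e_r)_+\delta_{x_r}$ and $\delta_{x^*}+\sum(e_r)_-\delta_{x_r}$ thus have the same mass, which is at most 2. After normalisation they become laws $\pi_0$ and $\pi_1$ with the same first $q$ moments. The law $\pi_0$ is supported in $[-1,1]$, and $\pi_1\{x^*\}\ge1/2$.

Take $m=\lceil n^{2/3}\ell^{1/3}\rceil$ and

$$f(x)=\frac L3\Big(-x+\frac mn\sum_{1\le j\le n/(2m)}\xi_j\varphi_{m,j}(x)\Big).$$

On hat $j$ the slopes are $L(-1\pm\xi_j)/3$. If the $\xi_j$ are drawn from $\pi_0$, then $f\in\mathcal F$. If they are drawn from $\pi_1$, then $f\in\mathcal H(1,L)\subset\mathcal H(\alpha,L)$.

In (16) we have $|u_j|^2\le Cm^3/n^2\le C\ell$ and $M_r\le2^r$. The total variation distance is therefore at most $n\sum_{r>q}(C\ell/r)^{r/2}$. This tends to zero for $q=\lceil C'\ell\rceil$ with $C'$ large.

Under $\pi_1$, with probability tending to one, at least a quarter of the $\xi_j$ equal $x^*$. On the first half of each such hat, $f$ increases with slope $L/(3q^2)$. Taking $h=\lfloor m/2\rfloor$ in (15) gives

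$$d_n(f,\mathcal F)\ge\frac{cm}{nq^2}\ge c\,n^{-1/3}\ell^{-5/3}.$$

This completes the proof. ∎
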